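\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Search}{\textsc{Search}}

\title{Bidirectional Looking with Wrong Gradients:\\ Smooth Convex Optimization Tolerates Any Fraction below One Half in Quasi-Polynomially Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer that averages its past gradients has no way to discard the wrong ones. We ask how many wrong gradients any optimizer can survive while still reaching high accuracy quickly. The objective is an $L$-smooth convex function on $\R^d$ with a minimizer of norm at most $R$. An adaptive adversary replaces $K$ gradient answers by arbitrary vectors, and the other answers are exact. For every $\delta>0$ we give a deterministic method that reaches error $\varepsilon$ with
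\[
(2+\delta)K+\bigl(d\,\log(2+LR^2/\varepsilon)\bigr)^{O_\delta(\log 2d)}
\]
queries, without knowing $K$. The coefficient $2$ is optimal, so any fraction of wrong answers below $1/2$ can be tolerated. For non-smooth functions a fraction $1/d$ already prevents deterministic methods from converging. The key step is geometric: every probability density on $\R^d$ has a flat of codimension $\Omega_\delta(d)$ and halfspace depth at least $1/2-\delta$. We also prove that robustness has a cost. In every fixed dimension $d\ge2$, linear convergence is possible for fractions below $1/(d+1)$, and is impossible above it even with randomization. Just above this threshold, the optimal error after $T$ queries is $\exp(-\Theta(\sqrt T))$. Our bounds count gradient queries, not arithmetic.
\end{abstract}

\section{Introduction}

Most optimizers summarize the past with a moving average of gradients. \citet{chen2023} refine this in two directions in their \textsc{Admeta} framework. A double moving average looks backward, and a variant of Lookahead \citep{zhang2019} looks forward. In their discussion of future work they name what is still missing: such an optimizer cannot tell which past gradients are wrong and forget them. One bad gradient can move a linear average arbitrarily far.

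We study this question in its worst-case form. Some answers of the gradient oracle are arbitrary, and the optimizer does not know which. Without wrong answers, cutting-plane methods reach error $\varepsilon$ with $O(d\log(1/\varepsilon))$ queries. We want to know how much of this speed survives when a fraction $p$ of the answers is wrong.

There are three natural attempts. The first is to clip or reweight gradients, which gives regret bounds that are additive in the amount of corruption \citep{vanerven2021,paesleme2022}. For constant $p$, the resulting error bounds do not tend to zero. The second is to copy binary search with lies \citep{rivest1980}: keep weights on the possible minimizers and query a centerpoint. A centerpoint is only guaranteed depth $1/(d+1)$, so this needs $p<1/(d+1)$. The third is to nest $d$ one-dimensional searches. This handles every $p<1/2$, but it takes about $\log^d(1/\varepsilon)$ queries. Appendix~\ref{app:related} discusses further work.

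In this paper we keep the tolerance of the third attempt and reduce its exponent from $d$ to $O(\log d)$. Looking backward, our method discounts the candidate minimizers that an answer contradicts. Looking forward, it minimizes over a whole flat before it lets a gradient change these weights. The gradient at the end of such a search is normal to the flat, so the cut it defines is as deep as the flat. We prove that flats of depth nearly $1/2$ exist with codimension proportional to the dimension. Hence $O(\log d)$ nested searches suffice.

We then show that some loss is unavoidable. For $d\ge2$ and $p>1/(d+1)$, no gradient method has error below $\exp(-O(\sqrt T))$ after $T$ queries. Thus $1/2$ is the threshold for convergence and $1/(d+1)$ is the threshold for linear convergence. In the plane, our results determine the number of queries up to constant factors for every $p\in(1/3,1/2)$. We know of no earlier version of either the upper bound or the lower bound.

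\section{Nested Flat Search}

\subsection{Background}

Let $\mathcal F_d(L,R)$ be the class of convex functions $f:\R^d\to\R$ that have an $L$-Lipschitz gradient and a minimizer of norm at most $R$. The \emph{error} of a point $x$ is $f(x)-\min f$. A method queries points of $\R^d$ and receives one vector per query. The answer at $x$ is \emph{wrong} if it differs from $\nabla f(x)$. The oracle knows $f$ and the method, and it chooses when and how to be wrong after seeing each query. Function values are not available.

Given a target error $\varepsilon>0$, put
\[
\mu=\varepsilon/R^2,\qquad F(x)=f(x)+\tfrac\mu2\|x\|^2,\qquad \bar L=L+\mu,\qquad \kappa=\bar L/\mu=1+LR^2/\varepsilon .
\]
Then $F$ is $\mu$-strongly convex and $\bar L$-smooth, and its minimizer has norm at most $R$. Adding $\mu x$ to an answer at $x$ gives an answer for $F$, which is wrong exactly when the original is. The method works with these answers. A pair $(y,v)$ is \emph{true} if $v=\nabla F(y)$, and \emph{false} otherwise.

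A \emph{flat} is an affine subspace. For a flat $A$, let $\Pi_A$ be the orthogonal projection onto the linear subspace parallel to $A$, and let $x_A$ be the minimizer of $F$ on $A$. Balls $B(c,r)$ are closed.

\subsection{Backward-looking}

To search a flat $A$, we keep a weight function $w$ on $A$. A gradient at $y$ claims that the minimizer is not in a certain halfspace through $y$. We multiply $w$ by $1-\delta$ on that halfspace, and call this a \emph{cut}. A wrong gradient therefore costs the minimizer only a factor $1-\delta$, whatever its size. Later correct gradients outweigh it.

Suppose every cut covers a fraction $\alpha$ of the current weight. Then each cut lowers the logarithm of the total weight by about $\alpha\delta$, and each wrong cut lowers the logarithm of the minimizer's weight by about $\delta$. So one wrong cut cancels about $1/\alpha$ cuts. We need $\alpha$ close to $1/2$.

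\subsection{Forward-looking}

A flat is \emph{$\alpha$-deep} for a probability measure $\nu$ if every closed halfspace containing the flat has $\nu$-measure at least $\alpha$. Let $A'\subset A$ be $\alpha$-deep for the normalized weights. The gradient at $x_{A'}$ is orthogonal to $A'$, so its cut contains $A'$ and covers a fraction $\alpha$ of the weight. Finding $x_{A'}$ is a problem of the same kind in a lower dimension.

An \emph{$\alpha$-chain of length $J$} is a sequence of integers $d=m_0>m_1>\dots>m_J=0$ with the following property. For each $j<J$, every absolutely continuous probability measure on $\R^{m_j}$ has an $\alpha$-deep flat of dimension $m_{j+1}$.

The centerpoint theorem \citep{rado1946} says that every such measure on $\R^k$ has a $\frac1{k+1}$-deep point. Applied to a projection, it gives a $\frac1{k+1}$-deep flat of codimension $k$. This yields three chains:
\begin{itemize}
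\item $d,0$, with $\alpha=1/(d+1)$ and $J=1$;
\item $d,\lfloor d/2\rfloor,0$ for $d\ge2$, with $\alpha=1/(\lceil d/2\rceil+1)$ and $J=2$;
\item $d,d-1,\dots,0$, with $\alpha=1/2$ and $J=d$.
\end{itemize}
Theorem~\ref{thm:flat} below gives a chain that is both deep and short.

\subsection{Implementation}

Fix an $\alpha$-chain of length $J$ with $0<\alpha\le1/2$, and fix $\delta\in(0,1/10]$.

\medskip\noindent\textbf{Notations:}
\begin{itemize}
\item radii $R_j=(3\kappa)^jR$ and tolerances $\tau_j=(3\kappa)^{-j}\varepsilon/R$;
\item $N=2dJ\ln(3\kappa)/(\alpha\delta)$ and $\gamma=\dfrac{1+\delta}{\alpha(1-\delta)}$;
\item thresholds $r_j$ and nominal costs $b_j$, given by $r_J=b_J=1$, $r_0=\infty$, and
\[
r_j=\lceil (N+1)b_{j+1}/\delta\rceil,\qquad b_j=r_j+(N+1)b_{j+1}\qquad(1\le j<J).
\]
\end{itemize}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1.} $\Search(j,A,c)$, for a flat $A$ of dimension $m_j$ and a point $c\in A$.

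\smallskip
If $j=J$, then $A=\{c\}$. Query $c$ once and return $(c,\text{answer})$.

Otherwise let $w$ be the indicator of $A\cap B(c,2R_j)$, and repeat the following \emph{round}.
\begin{enumerate}
\item Choose a flat $A'\subset A$ of dimension $m_{j+1}$ that is $\alpha$-deep in $A$ for the probability density proportional to $w$. Let $c'$ be the point of $A'$ nearest to $c$.
\item Let $(y,v)=\Search(j+1,A',c')$.
\item \textbf{Cut.} If $\|\Pi_Av\|>\tau_j$, put $n=\Pi_Av-\Pi_{A'}v$ and multiply $w$ by $1-\delta$ on the halfspace $\{x\in A:\ip{n}{x-y}\ge0\}$.
\item \textbf{Confirm.} If $\|\Pi_Av\|\le\tau_j$, query $y$ repeatedly. Start a counter at $0$. Add $1$ for each answer equal to $v$, and subtract $1$ for each other answer. If the counter reaches $r_j$, return $(y,v)$. If it reaches $-r_{j+1}$, reject the pair and end the round.
\end{enumerate}
\end{minipage}}
\end{center}

The full method runs $\Search(0,\R^d,0)$ and is stopped after $T$ queries. If the level-$0$ call is then confirming a pair $(y,v)$, the output is $y$. Otherwise the output is $0$.

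\section{Results}

\subsection{Deep Flats}

\begin{theorem}[Deep flats of linear codimension]\label{thm:flat}
Let $0<\delta\le1/10$ and $c_\delta=\delta^2/(4\ln(8/\delta))$. Every absolutely continuous probability measure on $\R^m$ has a $(\frac12-\delta)$-deep flat of codimension $\max\{1,\lfloor c_\delta m\rfloor\}$.
\end{theorem}

Equivalently, every density has a marginal of dimension proportional to $m$ that contains a point of depth nearly $1/2$. For a marginal of that dimension, the centerpoint theorem only gives depth $O_\delta(1/m)$.

\subsection{Upper Bounds}

\begin{theorem}[Convergence along a chain]\label{thm:chain}
Let $f\in\mathcal F_d(L,R)$, and run the method with an $\alpha$-chain of length $J$, where $0<\alpha\le1/2$ and $0<\delta\le1/10$. If at most $K$ of the first $T$ answers are wrong and
\[
T>\frac{1+\delta}{\alpha(1-\delta)}\,K+\left(\frac{4dJ\ln(3\kappa)}{\alpha\delta^2}\right)^{J},
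\]
then the output has error at most $\varepsilon$.
\end{theorem}

\begin{theorem}[Any fraction below one half]\label{thm:main}
Let $0<\delta\le1/10$. There is a deterministic method, depending on $d,L,R,\varepsilon,\delta$ but not on $K$, with the following property. For every $f\in\mathcal F_d(L,R)$, its output after $T$ queries has error at most $\varepsilon$ whenever at most $K$ answers were wrong and
\[
T>(2+11\delta)K+\left(\frac{10\,d^2\ln(3+3LR^2/\varepsilon)}{\delta^2}\right)^{J}.
\]
Here $J\le\min\{d,\ 1+8\delta^{-2}\ln(8/\delta)\ln d\}$.
\end{theorem}

\subsection{Lower Bound}

\begin{theorem}[Loss of linear convergence]\label{thm:lower}
Let $d\ge2$ and $p>1/(d+1)$, and let $T$ be large enough in terms of $d$ and $p$. For every randomized method that makes $T$ gradient queries, there are $f\in\mathcal F_d(L,R)$ and an oracle with at most $pT$ wrong answers such that, with probability at least $1/2$, the output has error at least
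\[
LR^2\,(8d)^{-8\sqrt T}.
\]
\end{theorem}

\subsection{Analysis of Convergence Rate}

\begin{corollary}\label{cor:rates}
Fix $d\ge2$ and $p<1/2$, and allow $pT$ wrong answers among $T$. As $T\to\infty$, the best worst-case error on $\mathcal F_d(L,R)$, divided by $LR^2$, obeys the bounds in Table~\ref{tab:rates}.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Fraction of wrong answers} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
$p<\frac1{d+1}$ & $\exp(-\Omega(T))$ & \\[3pt]
$\frac1{d+1}<p<\frac1{\lceil d/2\rceil+1}$ & $\exp(-\Omega(\sqrt T))$ & $\exp(-O(\sqrt T))$\\[3pt]
$\frac1{d+1}<p<\frac12$ & $\exp(-\Omega(T^{1/J}))$ with $J=O_p(\log d)$ & $\exp(-O(\sqrt T))$\\
\bottomrule
\end{tabular}
\caption{Error after $T$ queries. The hidden constants in the rates depend on $d$ and $p$. The upper bounds are deterministic, and the lower bounds also hold for randomized methods.}
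\label{tab:rates}
\end{table}

For $d=2$ the middle row covers all of $1/3<p<1/2$. In that range, $\Theta(\log^2(1/\varepsilon))$ queries are necessary and sufficient. In particular, wrong gradients do not have an additive cost: no method needs only $2.9K+O(\log(1/\varepsilon))$ queries in the plane.

\section{Ablation Study}\label{sec:ablation}

We remove the hypotheses of Theorem~\ref{thm:main} one at a time. In each case no deterministic method converges. Write $\hat x$ for the output. Let $u_0,\dots,u_d$ be unit vectors in $\R^d$ with $\ip{u_i}{u_j}=-1/d$ for $i\ne j$. They sum to zero, so $g(x)=\max_j\ip{u_j}{x}$ is nonnegative.

\paragraph{Without a correct majority.} Let $T\le2K$ and $f_\pm(x)=\frac L2\|x\mp Ru_0\|^2$. Answer the first $K$ queries according to $f_+$ and the rest according to $f_-$. Either function could be the objective, and $\hat x$ has error at least $LR^2/2$ for one of them. So the coefficient of $K$ cannot be below $2$.

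\paragraph{Without smoothness.} Let $p\ge1/d$, and call an answer wrong if it is not a subgradient. At $x$, answer $u_{j(x)}$, where $j(x)$ is the first index attaining $g(x)$. The function
\[
f_i(x)=\max\Bigl\{-R/d,\ \max_{j\ne i}\ip{u_j}{x}\Bigr\}
\]
is convex and $1$-Lipschitz, and it has minimum $-R/d$ at $Ru_i$. The answer at $x$ is correct for $f_i$ unless $j(x)=i$. Among the $d$ indices $i\ne j(\hat x)$, one occurs in at most $T/d$ answers. For this $i$ we have $f_i(\hat x)\ge0$, so the error is at least $R/d$ for every $T$.

\paragraph{Without convexity.} Let $p>0$, $n=\lceil1/p\rceil+1$ and $\Delta>0$. Split $\R$ into half-open intervals of length $2\sqrt{\Delta/L}$, colored cyclically with $n$ colors. Let $f_i'$ be the constant $-\sqrt{L\Delta}/(2n)$ plus a tent with slopes $\pm L$ on each interval of color $i$. Each tent has area $\Delta$, so $f_i$ is periodic and $L$-smooth, with $f_i(0)-\min f_i\le\Delta$. Always answer $-\sqrt{L\Delta}/(2n)$. Some color $i$ other than that of $\hat x$ receives at most $T/(n-1)\le pT$ queries. Then $|f_i'(\hat x)|=\sqrt{L\Delta}/(2n)$ for every $T$, so not even a stationary point is found.

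\section{Conclusion}

For smooth convex objectives, an optimizer can discard wrong gradients up to the largest possible fraction, one half. It needs only quasi-polynomially many queries in $d$ and $\log(1/\varepsilon)$. It looks backward through multiplicative weights and forward through searches over deep flats. For $d\ge2$ it must give up linear convergence once the fraction exceeds $1/(d+1)$.

\section{Limitation}

Our method is not computationally efficient, and the constant in its exponent is large. It assumes that correct answers are exact, so it does not cover mini-batch noise. We make no claim about \textsc{Admeta} itself. The lower bound is for methods that see only gradients, and it does not treat $p=1/(d+1)$. For a constant fraction and large $d$, the optimal exponent of $\log(1/\varepsilon)$ lies between $2$ and $O(\log d)$. We do not know whether polynomially many queries suffice.

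\appendix
\section*{Appendix}

\section{Related Work}\label{app:related}

\paragraph{Corrupted gradients.} The closest work in method is that of \citet{paesleme2022}. They replace the feasible region of a cutting-plane method by a density, and obtain regret that is additive in the total corruption. \citet{vanerven2021} filter out extreme gradients in online convex optimization, at an additive cost per outlier. Other work bounds the size of the errors, either in total \citep{gosgens2025} or per answer \citep{st2026}. \citet{sx2025} and \citet{zlhg2026} study adaptive methods whose oracles fail at random and which also estimate function values. In our model, neither the size nor the timing of the errors is restricted.

\paragraph{Searching with lies.} The one-dimensional theory goes back to \citet{rivest1980} and earlier work surveyed by \citet{pelc2002}. Our weight argument is the standard one from that literature and from \citet{lw1994}. Cutting-plane methods are treated by \citet{ny1983}. The case $J=1$ of Theorem~\ref{thm:chain} is a direct combination of these ideas.

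\paragraph{Deep flats.} \citet{bmn2010} conjecture that some $q$-dimensional flat in $\R^m$ always has depth $(q+1)/(q+m+1)$, and they prove this for codimension two. \citet{mp2018} and \citet{bkm2018} improve the centerpoint bound $1/(k+1)$ for codimension $k$ by a term of order $k^{-3}$. The nearly radial marginals of \citet{klartag2010} require an ambient dimension exponential in $k$. Our proof of Theorem~\ref{thm:flat} combines the sampling technique of \citet{cs1989} with the upper bound theorem for polytopes. \citet{ww2001} use related ideas for continuous distributions. We have not seen the statement itself before.

\paragraph{Lower bounds.} Smoothing a maximum of affine functions is a standard way to build hard instances \citep{gn2015}. The pattern of our lower bound, a logarithmic number of searches of logarithmic length, also occurs in the bound of \citet{epry2020} for Tarski fixed points.

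\paragraph{Discussion.} The new ingredients are the deep flats, the accounting that keeps the cost of a wrong answer the same at every level of nesting, and the adversary of Appendix~\ref{app:lower}.

\section{Proof of Convergence}

\subsection{Existence of Deep Flats}

We use the upper bound theorem of \citet{mcmullen1970}: an $m$-dimensional polytope with at most $n$ vertices has at most
\[
\binom{n-\lceil m/2\rceil}{\lfloor m/2\rfloor}+\binom{n-\lfloor m/2\rfloor-1}{\lceil m/2\rceil-1}
\]
facets. For $n=m+s$ this is at most $2\binom{\lfloor m/2\rfloor+s}{s}$.

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $\nu$ be the measure. If $c_\delta m<1$, take a hyperplane that bisects $\nu$. Otherwise put
\[
k=\lfloor c_\delta m\rfloor,\qquad q=m-k+1,\qquad s=\lfloor\delta m\rfloor,\qquad n=m+s.
\]
Since $\delta m\ge1$, we have $s\ge\delta m/2$. Suppose that no flat of codimension $k$ is $(\frac12-\delta)$-deep.

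Draw $X_1,\dots,X_n$ independently from $\nu$. Almost surely they are in general position, so their convex hull is $m$-dimensional and each facet contains exactly $m$ of them. Let $\mathcal E$ be the event that $X_1,\dots,X_q$ lie in a common facet. We bound $\Pr(\mathcal E)$ from both sides.

\emph{Lower bound.} Condition on $X_1,\dots,X_q$. They span a flat of codimension $k$, which lies in a closed halfspace $H$ with $\nu(H)<\frac12-\delta$. The boundary of $H$ is parallel to the flat, so after shrinking $H$ we may assume that its boundary contains the flat. If the other $n-q=s+k-1$ points all miss $H$, then this boundary supports the hull and $\mathcal E$ occurs. Hence
\[
\Pr(\mathcal E)\ge(\tfrac12+\delta)^{s+k-1}\ge2^{-(k-1)}\Bigl(\frac{1+2\delta}{2}\Bigr)^{s}.
\]

\emph{Upper bound.} By symmetry, a fixed set of $m$ of the points spans a facet with probability at most
\[
\frac{2\binom{\lfloor m/2\rfloor+s}{s}}{\binom{m+s}{s}}
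=2\prod_{i=1}^s\frac{\lfloor m/2\rfloor+i}{m+i}
\le2\Bigl(\frac{m/2+s}{m+s}\Bigr)^s
\le2\Bigl(\frac{1+\delta}{2}\Bigr)^s .
\]
There are $\binom{s+k-1}{k-1}$ such sets containing $X_1,\dots,X_q$. By the binomial theorem,
\[
\binom{s+k-1}{k-1}\le\frac{(1+\delta/3)^{s+k-1}}{(\delta/3)^{k-1}}\le e^{\delta s/3}(4/\delta)^{k-1}.
\]

Now compare the two bounds. Since $\delta\le1/10$, we have $\frac{1+\delta}{1+2\delta}\le e^{-5\delta/6}$. Therefore
\[
1\le2^k(4/\delta)^{k-1}e^{-\delta s/2}<(8/\delta)^k\,e^{-\delta^2m/4}\le1,
\]
where the last step is $k\le c_\delta m$. This is a contradiction.
\end{proof}

\subsection{Convergence Analysis of Nested Flat Search}

\textbf{Remark 1.} Every pair $(y,v)$ returned by $\Search(j,A,c)$ has $y\in A$ and $\|\Pi_Av\|\le\tau_j$, whether it is true or false. For $j=J$ this holds because $\Pi_A=0$.

\medskip\noindent\textbf{Remark 2.} The parameters satisfy $\gamma\ge2+\delta$, $r_j\ge r_{j+1}$ and $N\ge40$. For $1\le j\le J$ they also satisfy $r_j\le b_j\le(1+\delta)r_j$.

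\begin{lemma}[The minimizer stays in range]\label{lem:range}
Whatever the answers are, every call $\Search(j,A,c)$ made by the method has $\|x_A-c\|\le R_j$.
\end{lemma}

\begin{proof}
This holds for $j=0$. Suppose it holds for a call, and consider one of its sub-calls $(j+1,A',c')$. The flat $A'$ meets $B(c,2R_j)$, because otherwise some halfspace containing $A'$ would have weight zero. So $\|c'-c\|\le2R_j$ and $\|c'-x_A\|\le3R_j$. By strong convexity on $A'$ and smoothness on $A$,
\[
\mu\|c'-x_{A'}\|\le\|\Pi_{A'}\nabla F(c')\|\le\|\Pi_A\nabla F(c')\|\le\bar L\|c'-x_A\|\le3\bar LR_j .
\]
Dividing by $\mu$ gives $\|c'-x_{A'}\|\le3\kappa R_j=R_{j+1}$.
\end{proof}

\begin{lemma}[Bound for the number of cuts]\label{lem:cuts}
Suppose a call at level $j<J$ has made $M$ cuts so far, and $M'$ of them came from false pairs. Then
\[
M\le N+\frac{M'}{\alpha(1-\delta)} .
\]
\end{lemma}

\begin{proof}
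Put $\rho=\tau_j/(3\kappa\bar L)$ and $U=A\cap B(x_A,\rho)$. We have $\tau_0/\bar L=R/\kappa$, so $\rho\le R_j$. By Lemma~\ref{lem:range}, $w$ initially equals $1$ on $U$.

\emph{A cut from a true pair misses $U$.} Let $v=\nabla F(y)$ and $D=\|y-x_A\|$. Smoothness on $A$ gives $\tau_j<\|\Pi_Av\|\le\bar LD$. Hence $\mu D>\tau_j/\kappa$ and $\|n\|\le\|\Pi_Av\|\le\bar LD$. Strong convexity gives $\ip{\Pi_Av}{x_A-y}\le-\mu D^2$. For $x\in U$, Remark 1 then gives
\begin{align*}
\ip{n}{x-y}&=\ip{\Pi_Av}{x_A-y}-\ip{\Pi_{A'}v}{x_A-y}+\ip{n}{x-x_A}\\
&\le-\mu D^2+\tau_{j+1}D+\bar LD\rho
=D\Bigl(-\mu D+\frac{2\tau_j}{3\kappa}\Bigr)<0 .
\end{align*}
So $w\ge(1-\delta)^{M'}$ on $U$.

\emph{Every cut is deep.} We have $n\ne0$, because $\|\Pi_Av\|>\tau_j>\|\Pi_{A'}v\|$. Also $y\in A'$, and $n$ is orthogonal to $A'$. So the halfspace of the cut contains $A'$, and it holds at least a fraction $\alpha$ of the weight. Each cut therefore multiplies the total weight by at most $1-\alpha\delta$.

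Comparing the weight of $U$ with the total weight gives
\[
(1-\delta)^{M'}\rho^{m_j}\le(1-\alpha\delta)^M(2R_j)^{m_j}.
\]
Here $2R_j/\rho=2\kappa(3\kappa)^{2j+1}\le(3\kappa)^{2J}$. Taking logarithms,
\[
\alpha\delta M\le2dJ\ln(3\kappa)+\frac{\delta M'}{1-\delta},
\]
which is the claim.
\end{proof}

The next lemma shows that nesting does not increase the cost $\gamma$ of a wrong answer. A false pair is expensive for the oracle to produce, and that expense pays for the damage done one level up.

\begin{lemma}[Bound for the number of queries]\label{lem:cost}
Consider an initial segment of a call at level $j$. Suppose it contains $t$ queries, of which $k$ are answered wrongly.
\begin{enumerate}
\item[(a)] If $j\ge1$, then $t\le b_j+\gamma k$.
\item[(b)] If $j\ge1$ and the call has returned a false pair, then $t\le b_j+\gamma(k-r_j)$.
\item[(c)] If $j=0$ and the call is not currently confirming a true pair, then $t\le(N+2)b_1+\gamma k$.
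\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $j$. For $j=J$ there is one query, and (a) and (b) are immediate. Let $j<J$, and write $b=b_{j+1}$ and $r=r_{j+1}$. For any part of the segment, define its \emph{excess} as its number of queries minus $\gamma$ times its number of wrong answers. Excess is additive. By induction, a sub-call has excess at most $b$, even if it is unfinished. If it returned a false pair, its excess is at most $b-\gamma r$.

$\bullet$ \emph{Rounds that ended in a cut.} With $M$ and $M'$ as in Lemma~\ref{lem:cuts}, their total excess is at most
\[
Mb-\gamma rM'\le Nb+M'\Bigl(\frac{b}{\alpha(1-\delta)}-\gamma r\Bigr)\le Nb,
\]
because $b\le(1+\delta)r$.

$\bullet$ \emph{Rounds that ended in a rejection.} For some $a\ge0$, the confirmation had $a$ answers equal to $v$ and $a+r$ other answers. If the pair is true, those $a+r$ answers are wrong. If it is false, the $a$ agreeing answers are wrong and the sub-call has excess at most $b-\gamma r$. In both cases the excess of the round is at most
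\[
b+(2a+r)-\gamma(a+r)\le(2+\delta)(a+r)-\gamma(a+r)\le0 .
\]

$\bullet$ \emph{The remaining round.} At most one round is of neither kind, namely the last. Its sub-call has excess at most $b$. Suppose its confirmation has so far received $a$ agreeing and $e$ other answers, so that $-r\le a-e\le r_j$. The excess of this confirmation is bounded as follows.
\begin{itemize}
\item If the pair is true, it is $a+e-\gamma e\le a-e\le r_j$.
\item If the pair is false, it is at most $a+e-\gamma a\le e-a\le r$.
\item If the pair is false and has been returned, then $a=e+r_j$. The excess is at most $a+e-\gamma a=(2-\gamma)e+r_j-\gamma r_j\le r_j-\gamma r_j$.
\end{itemize}

Add these contributions, and recall that $r\le r_j$. For $j\ge1$ the total is at most $(N+1)b+r_j=b_j$. After a false return it is at most $b_j-\gamma r_j$. This proves (a) and (b). In case (c) the total is at most $(N+1)b+r\le(N+2)b_1$.
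\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
For $1\le j<J$, Remark 2 gives
\[
b_j\le(1+\delta)\bigl((N+1)b_{j+1}/\delta+1\bigr)\le(2N/\delta)\,b_{j+1}.
\]
Hence
\[
(N+2)b_1\le(2N/\delta)^J=\left(\frac{4dJ\ln(3\kappa)}{\alpha\delta^2}\right)^J .
\]
The level-$0$ call never returns, since $r_0=\infty$. By the hypothesis on $T$ and Lemma~\ref{lem:cost}(c), after $T$ queries it is confirming a true pair $(y,v)$. Thus $\|\nabla F(y)\|\le\tau_0=\varepsilon/R$, and
\[
F(y)-\min F\le\frac{\tau_0^2}{2\mu}=\frac\varepsilon2 .
\]
Finally, $f(y)\le F(y)$ and $\min F\le\min f+\mu R^2/2=\min f+\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m_0=d$, and $m_{j+1}=m_j-\max\{1,\lfloor c_\delta m_j\rfloor\}$ until $0$ is reached. By Theorem~\ref{thm:flat}, this is an $\alpha$-chain with $\alpha=\frac12-\delta$. Clearly $J\le d$. Also $m_{j+1}\le(1-c_\delta/2)m_j$ and $m_{J-1}\ge1$, so $J\le1+(2/c_\delta)\ln d$.

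Apply Theorem~\ref{thm:chain}. We have $4J/\alpha\le10d$, and for $\delta\le1/10$,
\[
\gamma=\frac{2(1+\delta)}{(1-2\delta)(1-\delta)}\le2+11\delta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Use the chain $d,0$ for the first row, the chain $d,\lfloor d/2\rfloor,0$ for the second, and the chain of Theorem~\ref{thm:main} for the third. In each case, $\gamma p<1$ once $\delta$ is small enough. For large $T$, choose $\varepsilon$ so that
\[
\left(\frac{4dJ\ln(3\kappa)}{\alpha\delta^2}\right)^J=\frac{(1-\gamma p)T}{2}.
\]
Theorem~\ref{thm:chain} then gives error at most $\varepsilon=LR^2/(\kappa-1)=LR^2\exp(-\Omega(T^{1/J}))$. The lower bounds are Theorem~\ref{thm:lower}.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

The oracle works in about $\sqrt T$ stages of about $\sqrt T$ queries each. In each stage it shows a pit with $d+1$ walls, one of which is fake. A stage is too short for the method to find a point where two walls meet. So each answer involves at most one of these walls, and the fake wall accounts for a fraction of only about $1/(d+1)$ of the answers. The pit of the next stage lies behind the fake wall.

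\subsection{Construction}

Let $u_j$ and $g$ be as in Section~\ref{sec:ablation}. Put
\[
S=\lceil\sqrt T\rceil,\qquad q=\frac1{8d}\le\frac1{16},\qquad a_s=q^{s-1},\qquad\lambda=q^{4S}.
\]
Draw $\xi_1,\dots,\xi_{S+1}$ uniformly from the unit ball and $i_1,\dots,i_S$ uniformly from $\{0,\dots,d\}$, all independently. Define centers and heights by $c_1=\xi_1$, $h_1=0$ and
\[
c_{s+1}=c_s+a_su_{i_s}+a_{s+1}\xi_{s+1},\qquad h_{s+1}=h_s-\frac{a_s^2}{2d}.
\]
The walls of stage $s$ and their maximum are
\[
\ell_{s,j}(x)=h_s+a_s\ip{u_j}{x-c_s},\qquad H_s(x)=\max_j\ell_{s,j}(x)=h_s+a_s\,g(x-c_s).
\]
For $s\le S$ the wall $\ell_{s,i_s}$ is \emph{fake}. All other walls, including all those of stage $S+1$, are \emph{real}. Let $\varphi$ be the maximum of the real walls. Let $O_s$ be the maximum of the real walls of stages before $s$, with $O_1=-\infty$, and put $\varphi_s=\max\{O_s,H_s\}$. All walls are $1$-Lipschitz.

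\begin{lemma}\label{lem:walls}
We have $\varphi\le\varphi_s$ for every $s$. The minimum of $\varphi$ is $h_{S+1}$. It is attained at $c_{S+1}$, and $\|c_{S+1}\|\le3$.
\end{lemma}

\begin{proof}
The function $g$ is nonnegative and $1$-Lipschitz, and $\|c_{s+1}-c_s\|\le2a_s$. So
\[
H_{s+1}(x)\le h_s-\frac{a_s^2}{2d}+a_{s+1}\,g(x-c_s)+2qa_s^2\le H_s(x).
\]
Thus every wall of stage $s$ or later is at most $H_s$, which gives $\varphi\le\varphi_s$.

Next, $\varphi\ge H_{S+1}\ge h_{S+1}$ and $H_{S+1}(c_{S+1})=h_{S+1}$. For $s\le S$ write $c_{S+1}-c_s=a_su_{i_s}+e$, where
\[
\|e\|\le\frac{2qa_s}{1-q}\le\frac{a_s}{3d}.
\]
For $j\ne i_s$ it follows that
\[
\ell_{s,j}(c_{S+1})\le h_s-\frac{2a_s^2}{3d}\le h_s-\frac{a_s^2}{2d(1-q^2)}\le h_{S+1}.
\]
Hence $\varphi(c_{S+1})=h_{S+1}$. Finally, $\|c_{S+1}\|\le2/(1-q)\le3$.
\end{proof}

The objective is the Moreau envelope
\[
f(x)=\min_y\Bigl\{\varphi(y)+\frac{\|x-y\|^2}{2\lambda}\Bigr\}.
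\]
We use its standard properties. It is convex and $(1/\lambda)$-smooth, it has the same minimizers and minimum as $\varphi$, and $f\ge\varphi-\lambda/2$. Its gradient at $x$ is $(x-y)/\lambda$, where $y$ is the unique point with $(x-y)/\lambda\in\partial\varphi(y)$. This point satisfies $\|x-y\|\le\lambda$.

Let $f_s$ be the envelope of $\varphi_s$. Stage $s$ consists of queries $(s-1)S+1$ to $sS$. During stage $s$, the \emph{scripted oracle} answers $\nabla f_s(x)$.

\subsection{Analysis of the Scripted Oracle}

Call a query $x$ of stage $s$ \emph{clear} if any two of the $d+2$ numbers
\[
O_s(x),\ \ell_{s,0}(x),\ \dots,\ \ell_{s,d}(x)
\]
differ by more than $2\lambda$. Its \emph{label} is ``old'' if $O_s(x)$ is the largest of them, and is $j$ if $\ell_{s,j}(x)$ is the largest.

\begin{lemma}\label{lem:label}
The answer to a clear query $x$ of stage $s$ is determined by $s$, $x$, the function $O_s$ and the label. The answer is correct unless the label is $i_s$.
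\end{lemma}

\begin{proof}
The function that is largest at $x$ remains strictly largest on a neighborhood of $B(x,\lambda)$. Let $y\in B(x,\lambda)$ be the point with $(x-y)/\lambda\in\partial\varphi_s(y)$. If the label is $j$, then $\varphi_s=\ell_{s,j}$ near $y$, and the answer is $a_su_j$. If the label is ``old'', then $\varphi_s=O_s$ near $y$, and the answer is the gradient of the envelope of $O_s$ at $x$.

If the label is not $i_s$, then near $y$ the function $\varphi_s$ is a maximum of real walls, so $\varphi_s\le\varphi$ there. By Lemma~\ref{lem:walls}, $\varphi=\varphi_s$ near $y$. Hence $(x-y)/\lambda\in\partial\varphi(y)$, and the answer equals $\nabla f(x)$.
\end{proof}

\begin{lemma}\label{lem:clear}
Against the scripted oracle, the probability that some query is not clear is at most $S\,d\,(d+2)^{S+2}q^{2S}$. This tends to $0$ as $S\to\infty$.
\end{lemma}

\begin{proof}
Fix a stage $s$. Condition on the random bits of the method and on all $\xi_t$ and $i_t$ with $t<s$. This fixes $O_s$ and all answers of earlier stages. By Lemma~\ref{lem:label}, as long as the queries of stage $s$ are clear, the next query is determined by their labels. So the first unclear query of the stage lies in a set of at most $(d+2)^S$ points, and this set does not depend on $\xi_s$.

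Fix one such point $x$ and two of the $d+2$ numbers, both finite. Their difference is a constant plus $a_s^2\ip{z}{\xi_s}$. Here $z=\pm u_j$ or $z=u_j-u_l$ with $j\ne l$, so $\|z\|\ge1$. The difference has absolute value at most $2\lambda$ only if $\xi_s$ lies in a fixed slab of half-width $2\lambda/a_s^2\le2q^{2S}$.

Let $V_d$ be the volume of the unit ball in $\R^d$. The ball contains a double cone over its equator, so $V_d\ge2V_{d-1}/d$. A slab of half-width $\omega$ therefore has probability at most $2\omega V_{d-1}/V_d\le d\omega$. Take a union bound over at most $(d+2)^2/2$ pairs, $(d+2)^S$ points and $S$ stages. The limit is $0$ because $(d+2)q^2<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the method against the scripted oracle.

$\bullet$ \emph{Bound for the number of wrong answers.} Let $Y_s\in[0,S]$ be the number of clear queries of stage $s$ with label $i_s$. The queries and labels of stage $s$ are determined by the method's bits, by $\xi_1,\dots,\xi_s$ and by $i_1,\dots,i_{s-1}$. The index $i_s$ is uniform and independent of these variables. So the conditional expectation of $Y_s$ given them is at most $S/(d+1)$. By Azuma's inequality,
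\[
\sum_{s\le S}Y_s\le\frac{S^2}{d+1}+S^{7/4}
\]
except with probability at most $\exp(-\sqrt S/2)$. Since $p>1/(d+1)$, the right side is at most $pT$ for large $T$. By Lemmas~\ref{lem:label} and~\ref{lem:clear}, at most $pT$ answers are wrong with probability $1-o(1)$.

$\bullet$ \emph{Bound for the error.} The output $\hat x$ and the walls of stage $S$ are jointly independent of $i_S$. So with probability $d/(d+1)\ge2/3$, the first wall attaining $H_S(\hat x)$ is real. In that case $\varphi(\hat x)\ge H_S(\hat x)\ge h_S$, and
\[
f(\hat x)-\min f\ge\frac{a_S^2}{2d}-\frac\lambda2\ge q^{2S}.
\]

The actual oracle follows the script until doing so would exceed $pT$ wrong answers, and is correct from then on. For large $T$, with probability at least $1/2$ it never leaves the script and the error is at least $q^{2S}$. By averaging, this also holds for some fixed values of the $\xi_s$ and $i_s$.

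It remains to rescale. The function $x\mapsto(\lambda LR^2/9)\,f(3x/R)$ belongs to $\mathcal F_d(L,R)$, and the error becomes at least
\[
LR^2q^{6S}/9\ge LR^2q^{7S}\ge LR^2q^{8\sqrt T}
\]
once $T\ge49$.
\end{proof}

\end{document}
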